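# Trading-off Rollouts and Backward Passes via $W$-step Windows: Tight Oracle Bounds for High-Dimensional Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods spend two resources: samples from the environment and derivatives of the policy. $W$-step Markov decision processes were recently proposed to balance the two, but the best achievable balance was not known. We determine it, up to universal constants, in an oracle model. Let the horizon be $H$, let returns lie in $[0,1]$, and let the score function be bounded by $G$ and $G^2$-Lipschitz. Put $n=G^2H/\epsilon^2$. Let $\nu=n$ for estimating the gradient to accuracy $\epsilon$, and $\nu=n^{3/2}$ for finding an $\epsilon$-stationary policy whose value is at most $1/100$ below the initial one.

First, given a simulator with resets and any window $W\le H$, we solve both tasks with $T=O(\nu H^2/W)$ sampling operations and $B=O(\nu W)$ backward passes. Second, for $n\ge CH^2$ and unrestricted parameter dimension, we prove that every learner with $T=O(\nu H^2)$ needs
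$$T\cdot B=\Omega(\nu^2H^2).$$
Thus every window is Pareto-optimal up to constants. Finally, in the same regime, a learner without resets needs $B=\Omega(\nu H/\log H)$, so the trade-off essentially disappears.

## 1 Introduction

*Policy gradient* (PG) methods (Williams, 1992; Baxter and Bartlett, 2001) collect trajectories and then differentiate the policy along them. Their theory mostly counts trajectories. When data come from a simulator, however, processing can be the more expensive stage. This motivates methods that differentiate only part of the data (Osband, 2026; Sang et al., 2026).

The paper that introduced *$W$-step MDPs* and `MetaStep`, cited here as [MS], proposes a window length $W$ to control the balance between statistical and computational cost. Its agent commits to $W$ actions at once, so the gradient estimator has fewer terms. The price is a performance bias in stochastic environments. Moreover, the analysis gives only upper bounds, for one algorithm. The underlying question remains open: *how much computation can additional samples replace, and are windows the right way to make the exchange?*

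**Original Contribution.** We answer this question when computation is the number of *backward passes*, that is, evaluations of the score function at one state. With $\nu$ as in the abstract, the optimal budgets have the following orders.

| Window | Sampling operations $T$ | Backward passes $B$ |
|---|---|---|
| $W=H$ | $\nu H$ | $\nu H$ |
| general $W$ | $\nu H^2/W$ | $\nu W$ |
| $W=1$ | $\nu H^2$ | $\nu$ |

- In Section 2, we define the oracle model and the two tasks. Learners may be adaptive, biased and off-policy.
- In Section 3, we present `ForkStep`, which differentiates one window and assigns credit to it by forking rollouts at its two ends. It is unbiased in stochastic environments and attains every row of the table (Theorem 3.2).
- In Section 4, we prove our main result. For $n\ge CH^2$ and unrestricted dimension, no learner improves on the table by more than a constant, and resets are necessary (Theorem 4.1). This also identifies the optimal window when the two resources have different prices (Corollary 4.2).

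Section 5 reviews related work. All proofs are in Appendix A.

## 2 Setting

### 2.1 Preliminaries

**Markov Decision Processes.** We consider MDPs with horizon $H$. The state includes the time index, and the action set may depend on the state. Every trajectory $\tau$ has a (possibly discounted) return $R(\tau)\in[0,1]$.

**Policies.** For $\theta\in\mathbb R^d$, the policy $\pi_\theta(\cdot|s)$ has a positive density with respect to a fixed measure. Its *score* is $z_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The objective $J(\theta)=\mathbb E_\theta[R]$ has gradient
$$\nabla J(\theta)=\mathbb E_\theta\Big[R\sum_t z_\theta(s_t,a_t)\Big].$$

**Assumption 2.1** (Bounded and Lipschitz Score). *For all $s,a,\theta,\theta'$,*
$$\|z_\theta(s,a)\|\le G,\qquad \|z_\theta(s,a)-z_{\theta'}(s,a)\|\le G^2\|\theta-\theta'\|.$$

This is the pointwise form of Assumptions 4.1 and 4.2 of [MS], with one constant serving for both. We write $c,C>0$ for universal constants that may change between occurrences. Numbered constants are fixed.

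### 2.2 Statistical and Computational Cost

The learner knows $H,G,d,\epsilon$. It accesses the MDP and the policy through three operations.

- A *simulator call* either draws an initial state, or plays any action in any previously seen state and returns the reward and next state. A learner *without resets* may act only in the state returned by its latest simulator call.
- A *forward pass* takes a seen state $s$ and any $\theta$, and returns $\pi_\theta(\cdot|s)$.
- A *backward pass* takes the same input and also returns $z_\theta(s,\cdot)$.

Simulator calls and forward passes are the *sampling operations*, so one rollout costs $O(H)$ of them. For integers $T,B\ge1$, a learner has *budget* $(T,B)$ if it makes at most $T$ sampling operations and $B$ backward passes. All other computation is free.

**Definition 2.1** (Tasks). *Let $n=G^2H/\epsilon^2$.*

- *Estimation, with $\nu=n$: return $\hat g$ with $\|\hat g-\nabla J(0)\|\le\epsilon$.*
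- *Optimization, with $\nu=n^{3/2}$: return $\hat\theta$ with $\|\nabla J(\hat\theta)\|\le\epsilon$ and $J(\hat\theta)\ge J(0)-1/100$.*

*A learner solves a task if it succeeds with probability at least $2/3$ on every instance, of every dimension, that satisfies Assumption 2.1.*

The condition on $J(\hat\theta)$ excludes trivial answers, such as saturating a softmax on bad actions.

## 3 `ForkStep`

Split the horizon into $m=\lceil H/W\rceil$ consecutive windows of length at most $W$. Let $Y$ be a function of the trajectory. The basic case is $Y=R$, and variance reduction will use a different one.

Choose a window uniformly and run $\pi_\theta$ until it ends. Let $\tau^-$ and $\tau^+$ be the histories at its start and end, and let $Z$ be the sum of the scores inside it. Define
$$A=\mathbb E[Y|\tau^+]-\mathbb E[Y|\tau^-].$$
A *probe* completes $\tau^+$ and $\tau^-$ independently under $\pi_\theta$ and returns the difference of the two values of $Y$. It is an unbiased estimate of $A$ and needs no backward pass.

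The windows share the variance of $Y$, so $A$ has order $m^{-1/2}$. Averaging $m$ probes reduces the noise to this scale. However, a rare window may have both a large $A$ and a large $Z$. To obtain a bound without logarithms, we detect such windows cheaply and sample them more often.

Suppose $\mathbb E[Y^4]\le y^4$, and let $\Lambda=\lfloor\log_{16}m\rfloor$. For $1\le i\le\Lambda$, *test $i$* averages $\lceil m16^{-i}\rceil$ fresh probes. It *fires* if the average exceeds $8^iy/\sqrt m$ in absolute value. The *level* of a window is the largest $i$ whose test fires, or $0$ if none does.

---

**Algorithm 1:** `ForkStep`.

**Input:** parameter $\theta$, function $Y$, scale $y$, window $W$.

Set $X\leftarrow0$. For each $j=0,\dots,\Lambda$, repeat the following $2^j$ times independently:

1. Draw a window and run $\pi_\theta$ until it ends.
2. Run the tests $i$ with $\max\{j,1\}\le i\le\Lambda$, which decide whether the level is $j$.
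3. If it is, average $m$ fresh probes into $\hat A$, compute $Z$, and set $X\leftarrow X+2^{-j}m\hat AZ$.

**Return** $X$.

---

**Lemma 3.1.** *Under Assumption 2.1, suppose that $\mathbb E_\theta[Y^4]\le y^4$ and that evaluating $Y$ takes $O(H)$ forward passes. Then*
$$\mathbb E X=\mathbb E_\theta\Big[Y\sum_tz_\theta(s_t,a_t)\Big],\qquad \mathbb E\|X-\mathbb EX\|^2\le Cy^2G^2H.$$
*In expectation, Algorithm 1 uses at most $CH^2/W$ sampling operations and $CW$ backward passes.*

The variance bound does not depend on $W$. The policy also stays in closed loop inside each window, so the performance bias of [MS, Theorem 2.1] does not arise. For optimization, we combine `ForkStep` with the recursive variance reduction of Fang et al. (2018).

**Theorem 3.2.** *There is a universal $C_1\ge1$ such that, for all $n\ge1$ and $W\in\{1,\dots,H\}$, each task is solved by a learner with resets and budget*
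$$T\le C_1\nu H^2/W,\qquad B\le C_1\nu W.$$

## 4 Optimality of $W$-step Windows

A learner has many options beyond windows. It can grow adaptive trees of rollouts, fit a critic, or select steps after seeing the rewards. It can also use finite differences, or choose actions according to scores it has already computed. None of these improves the worst-case exchange rate.

**Theorem 4.1.** *There are universal $c,C>0$ such that the following holds for both tasks. Let $H\ge3$ and $n\ge CH^2$. Suppose that a learner solves the task with budget $(T,B)$, where $T\le C_1\nu H^2$. Then:*

1. *$TB\ge c\,\nu^2H^2$;*
2. *if the learner has no resets, then $B\ge c\,\nu H/\log H$;*
3. *if $B\le e^{cn}$, then $T\ge c\,\nu H$.*

Part 1 matches Theorem 3.2 for every $W$. Part 3 shows that the curve cannot be continued past $W=H$. The hard instances have dimension $\Theta(\nu)$. For estimation, they have two actions, a random initial state, deterministic transitions, a binary terminal reward and a log-linear softmax policy.

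**Proof Idea.** We hide the gradient in the correlation between scores and advantages on the edges of a forest. A backward pass on an edge $e$ helps only to the extent that the advantage of $e$ is known. Let $r_e$ be the fraction of its variance explained by the observed returns. A conductance argument shows that any $N$ rollouts, however they share prefixes, satisfy
$$\sum_e r_e^2=O(N/H).$$
By Cauchy–Schwarz, $B$ edges carry $O(\sqrt{NB/H})$ units of information, while estimation needs $\Omega(n)$ units. The main work is to preserve this bound under adaptive queries. For optimization, we build one objective that forces the learner to solve $\Theta(\sqrt n)$ independent estimation problems.

The choice of $W$ is left to the user in [MS]. In our model it has a closed form.

**Corollary 4.2.** *Let $H\ge3$ and $n\ge CH^2$. Suppose that a backward pass costs $\kappa\in[1,H^2]$ sampling operations. For both tasks, the least value of $T+\kappa B$ over sufficient budgets, with resets, is*
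$$\Theta(\nu H\sqrt\kappa).$$
*This order is attained by $W=\lceil H/\sqrt\kappa\,\rceil$.*

For comparison, the choice $W=H$ differentiates whole trajectories and has a budget of cost $\Theta(\nu H\kappa)$.

## 5 Related Works

**Credit Assignment with Resets.** Estimating advantages by forked rollouts goes back at least to the vine method (Schulman et al., 2015). Kazemnejad et al. (2024) apply it to language models, and Guo et al. (2025) estimate the advantage of a segment from rollouts at its boundaries. Our probes are this estimator. What we add is the screening, the joint analysis of the two costs, and the proof of optimality.

**Skipping Backward Passes.** Sang et al. (2026) and Hwang and Kim (2026) subsample tokens or prefixes and reweight them to remain unbiased. Osband (2026) gates backward passes using advantage and surprisal, and analyzes the gate in bandits. Such methods can exploit favorable instances. Theorem 4.1(2) limits what selection alone can achieve in the worst case.

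**Complexity of Policy Gradients.** The rate $\epsilon^{-3}$ for stationary policies is due to Shen et al. (2019) and Xu et al. (2020). Arjevani et al. (2023) prove a matching lower bound for stochastic optimization, and Paczolay et al. (2026) do so for black-box PG oracles. Cesani et al. (2026) study the statistical limit of policy optimization. The exponent of $\epsilon$ is therefore not new. To our knowledge, no earlier lower bound separates rollouts from backward passes and determines their trade-off.

**Techniques.** Our chain of hidden directions is inspired by Carmon et al. (2020). We also use the passage from Fisher information to mutual information through a log-Sobolev inequality (Aras et al., 2019), the method of mixtures (Abbasi-Yadkori et al., 2011), and the series and parallel laws of electrical networks.

## 6 Discussion and Conclusions

Under the conditions of Theorem 4.1, samples and backward passes are exchanged at an exactly inverse rate, over a range of factor $H$. Windows realize this whole range, which supports the proposal of [MS] to make $W$ the controlling parameter. The exchange requires the ability to revisit states.

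**Limitations and Future Works.** The lower bounds are worst-case oracle bounds. They do not cover small dimension, the range $n<CH^2$, budgets $T\gg\nu H^2$, or a critic supplied in advance. We count one backward pass per state, which does not capture architectures that share work along a sequence. The savings in Corollary 4.2 are large only when differentiation is much more expensive than sampling. The frontier for global optimality under gradient domination remains open.

## A Omitted Proofs

The standard facts (F1)–(F6) are stated in Section A.5.

### A.1 Upper Bounds

**Proof of Lemma 3.1.** By scaling, take $y=1$. Let $\mathcal W$ consist of the window index and $\tau^+$. Put $a=\sqrt m\,A$, and let $v$ be the second moment of a probe given $\mathcal W$.

The $m$ window advantages are orthogonal martingale increments of $Y$. Each completed trajectory in a probe has the law induced by $\pi_\theta$. Hence
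$$\mathbb Ea^2\le1,\qquad A^2\le v,\qquad \mathbb Ev\le4,\qquad\mathbb Ev^2\le16.$$
The scores are martingale differences, so (F1) gives $(\mathbb E\|Z\|^{48})^{1/24}\le CWG^2$.

*Mean.* Let $X_j=\mathbb 1\{\text{level}=j\}\,m\hat AZ$. The output is the sum over $j$ of an average of $2^j$ copies of $X_j$. The probes in $\hat A$ are fresh, so $\sum_j\mathbb EX_j=m\,\mathbb E[AZ]$. For each window, $Z$ is determined by $\tau^+$ and $\mathbb E[Z|\tau^-]=0$. Therefore $\mathbb E[AZ]=\mathbb E[YZ]$. Averaging over the window gives the stated mean.

*Cost.* By Markov's inequality, test $j$ fires with probability at most
$$64^{-j}\,\mathbb E[a^2+16^jv]\le5\cdot4^{-j}.$$
The prefix and tests of one copy of $X_j$ cost $O(Hm16^{-j})$ sampling operations. Step 3 runs with probability at most $5\cdot4^{-j}$, and costs $O(Hm)$ sampling operations and at most $W$ backward passes. Multiplying by $2^j$ and summing gives both cost bounds.

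*Variance.* Let $p_j=\mathbb P(\text{level}=j\,|\,\mathcal W)$. Then
$$\mathbb E\|X_j\|^2\le m\,\mathbb E[p_j(a^2+v)\|Z\|^2].$$
We claim that $a^2p_j\le C64^j(1+v)$. There are three cases.

- If $j=\Lambda$, then $a^2\le mv\le16^{\Lambda+1}v$.
- If $j<\Lambda$ and $|a|\le2\cdot8^{j+1}$, the claim is immediate.
- Otherwise, level $j$ requires that test $j+1$ does not fire. By Chebyshev's inequality, this has conditional probability at most $4\cdot16^{j+1}v/a^2$.

Also $a^2p_j\le a^2$. A weighted geometric mean of the two bounds gives
$$a^2p_j\le C2^{j/2}(a^2)^{11/12}(1+v)^{1/12}.$$
Hölder's inequality with exponents $12/11,24,24$ yields $\mathbb E[a^2p_j\|Z\|^2]\le C2^{j/2}WG^2$. Cauchy–Schwarz yields $\mathbb E[v\|Z\|^2]\le CWG^2$. Since $mW\le2H$, the variance of $X$ is at most $\sum_j2^{-j}C2^{j/2}HG^2\le CHG^2$. ∎

**Lemma A.1.** *Let $\sigma=G\sqrt H$ and $\delta=\sigma\|\theta'-\theta\|\le1$. Then $\|\nabla J(\theta')-\nabla J(\theta)\|\le C\sigma\delta$. This difference has an unbiased estimator with variance at most $C\sigma^2\delta^2$ and the expected costs of Lemma 3.1.*

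*Proof.* Sample from $\pi_\theta$. Let $\ell_t=\pi_{\theta'}(a_t|s_t)/\pi_\theta(a_t|s_t)$, let $\omega_t=\prod_{i\le t}\ell_i$, and let $\omega$ be the full product. Each $\ell_t$ has conditional mean one. Since $|\log\ell_t|\le\delta/\sqrt H\le1$, we have $|\ell_t-1|\le2\delta/\sqrt H$.

The conditional fourth moment of $\ell_t$ is thus at most $1+C\delta^2/H$, so $\mathbb E\omega_t^4\le C$. Applying (F2) to the increments $\omega_{t-1}(\ell_t-1)$ gives $\|\omega-1\|_4\le C\delta$.

Write $z_t,z_t'$ for the scores at $\theta,\theta'$. A change of measure gives
$$\nabla J(\theta')-\nabla J(\theta)=\mathbb E_\theta\Big[(\omega-1)R\sum_tz_t\Big]+\mathbb E_\theta\Big[\omega R\sum_t(z'_t-z_t)\Big].$$
The first term has norm at most $C\sigma\delta$ by Cauchy–Schwarz. Estimate it by `ForkStep` with $Y=(\omega-1)R$ and $y=C\delta$.

Estimate the second term by $H\omega R(z_t'-z_t)$, using one trajectory and a uniform $t$. This takes two backward passes and has norm at most $\omega\sigma\delta$. ∎

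**Proof of Theorem 3.2.** We give learners with failure probability at most $1/10$ and the stated costs in expectation. Stopping them at ten times either expected cost adds at most $1/5$ to the failure probability.

For estimation, average $\lceil Cn\rceil$ calls of `ForkStep` with $Y=R$, and apply Chebyshev's inequality.

For optimization, Lemma A.1 shows that $\nabla J$ is $L$-Lipschitz with $L=C\sigma^2\ge\sigma^2$. Set
$$\iota=10^{-6},\qquad \eta=\iota\epsilon/L,\qquad I=\lceil100/(\eta\epsilon)\rceil=O(n).$$
Starting from $\theta_0=0$, take $I$ steps $\theta_{i+1}=\theta_i+\eta g_i/\|g_i\|$, using any unit direction if $g_i=0$.

Every $\lceil\sqrt n\rceil$ steps, compute $g_i$ afresh as an average of $\lceil Cn\rceil$ calls of `ForkStep`. At the other steps, add to $g_{i-1}$ an average of $\lceil C\sqrt n\rceil$ estimators from Lemma A.1. This makes $O(n^{3/2})$ calls in total.

Between refreshes, the error $e_i=g_i-\nabla J(\theta_i)$ is a martingale. For large enough $C$, it follows that $\mathbb E\|e_i\|^2\le\iota^2\epsilon^2$. Smoothness gives
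$$J(\theta_{i+1})-J(\theta_i)\ge\eta\|\nabla J(\theta_i)\|-\eta b_i,\qquad b_i=2\|e_i\|+\iota\epsilon/2,$$
and $\mathbb Eb_i\le3\iota\epsilon$.

Return a uniform iterate $\hat\theta$ among $\theta_0,\dots,\theta_{I-1}$. Since $J\in[0,1]$, summing gives $\mathbb E\|\nabla J(\hat\theta)\|\le(0.01+3\iota)\epsilon$. Moreover $J(0)-J(\hat\theta)\le\eta\sum_ib_i$, and the right side has mean at most $303\iota$. Two applications of Markov's inequality bound the failure probability by $1/10$. ∎

### A.2 The Basic Instance

Fix integers $h\ge1$ and $k\ge Ch^2$, a unit vector $u\in\mathbb R^k$, and a small universal $\rho\in(0,1]$ chosen in Lemma A.2.

A *random tree* is a complete binary tree of depth $h$. Each edge $e$ carries $\phi_e\sim\mathcal N(0,I_k)$ and $\xi_e\sim\mathcal N(0,1)$. Each leaf $\ell$ carries $\zeta_\ell\sim\mathcal N(0,1)$. All of these are independent. Writing $e\preceq\ell$ for the edges on the path to $\ell$, define
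$$\chi_e=\rho\langle u,\phi_e\rangle+\xi_e,\qquad Y_\ell=h^{-1/2}\sum_{e\preceq\ell}\chi_e+\zeta_\ell.$$

The agent descends from the root. Under parameter $\lambda\in\mathbb R^k$, it takes an outgoing edge $e$ with probability proportional to $\exp(\langle\lambda,\phi_e\rangle/\sqrt{hk})$. From leaf $\ell$ it follows a private corridor of $h$ steps, each with a single action. The last step pays $\mathbb 1\{Y_\ell>0\}$. All other rewards are zero.

A tree is *good* if $\|\phi_e\|\le2\sqrt k$ on all its edges. By (F5), a tree is bad with probability at most $2^{h+1}e^{-k/2}\le e^{-k/3}$. On a good tree, the score has norm at most $4/\sqrt h$ and is $(4/h)$-Lipschitz in $\lambda$.

A *block* consists of $M$ independent trees, each conditioned to be good. Its initial state is a uniformly chosen root. State names record only positions and carry none of the random data. Let $V(\lambda)$ be the expected return of the block, and put
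$$s=\frac{\rho}{4\sqrt{\pi k}},\qquad g(\lambda)=\frac{V(\lambda)-1/2}{s}.$$

**Lemma A.2.** *Fix any radius $r_0$. With probability tending to one as $M\to\infty$,*
$$|g(0)|\le1,\qquad \sup_{\|\lambda\|\le r_0}\|\nabla g(\lambda)\|\le3,\qquad \sup_{\|\lambda\|\le6}\|\nabla g(\lambda)-u\|\le\tfrac1{100}.$$

*Proof.* First consider the mean $\bar V(\lambda)$ of the value of an unconditioned tree. Along a trajectory, each node has a fresh Gaussian pair $\phi_+,\phi_-$. Put $D=\phi_+-\phi_-$ and let $p$ be the probability of choosing $+$. The score at that node is $(\mathbb 1\{+\}-p)D/\sqrt{hk}$.

Let $Z$ be the sum of the scores, and let $U=h^{-1/2}\sum\langle u,\phi_e\rangle$ over the chosen edges. The steps contribute i.i.d. terms to $(U,Z)$. With $\Phi$ the standard normal distribution function,
$$\bar V(0)=\tfrac12,\qquad\nabla\bar V(\lambda)=\mathbb E[\Phi(\rho U/\sqrt2)Z].$$

We have $\mathbb EZ=0$ and $\operatorname{Var}U\le2$. For every unit $w$, we have $\mathbb E\langle w,Z\rangle^2\le1/(2k)$. The map $x\mapsto\Phi(\rho x/\sqrt2)$ has Lipschitz constant $2s\sqrt k$. Cauchy–Schwarz therefore gives $\|\nabla\bar V(\lambda)\|\le2s$ for all $\lambda$.

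Now let $\|\lambda\|\le6$. Then $|\mathbb EU|\le C$, and hence $\mathbb EU^4\le C$. Since $0\le\frac14-p(1-p)\le\langle\lambda,D\rangle^2/(hk)$,
$$\mathbb E[UZ]=k^{-1/2}\,\mathbb E[p(1-p)\langle u,D\rangle D]=k^{-1/2}\big(u/2+O(1/k)\big).$$
Moreover,
$$|\Phi(\rho U/\sqrt2)-\tfrac12-2s\sqrt k\,U|\le\rho^2U^2.$$
Cauchy–Schwarz in each direction gives $\|\nabla\bar V(\lambda)-su\|\le Cs(\rho+1/k)$. This is at most $s/200$ for small $\rho$ and large $k$.

The gradient of the value of a single tree has second moment at most $\mathbb E\|Z\|^2\le1/2$. Conditioning on goodness therefore changes $\bar V$ and $\nabla\bar V$ by $O(e^{-k/6})$, uniformly in $\lambda$. This is below $s/1000$ for large $k$.

On good trees, the value and its gradient are uniformly bounded and uniformly Lipschitz. The law of large numbers on a finite net of the relevant balls completes the proof. ∎

### A.3 The Information Bound

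We first bound what a set of rollouts reveals about individual edges. Let
$$y_\ell=h^{-1/2}\sum_{e\preceq\ell}\xi_e+\zeta_\ell.$$

**Lemma A.3.** *Fix a set of at most $N$ leaves in a forest of random trees. Let $r_e$ be one minus the conditional variance of $\xi_e$ given the values $y_\ell$ at these leaves. Then $\sum_er_e^2\le N/h$.*

*Proof.* Give each observed leaf conductance $c_\ell=1$, and each other leaf conductance $0$. For internal vertices define
$$c_x=\sum_{x'\text{ child of }x}\frac{c_{x'}}{1+c_{x'}/h}.$$
Consider the likelihood of the observations below $x$ as a function of the partial sum $h^{-1/2}\sum_{e\preceq x}\xi_e$. By induction, it is Gaussian with precision $c_x$. Indeed, an edge adds variance $1/h$, and the precisions of distinct branches add.

Let $e$ lead to $x'$, and put $t=c_{x'}/h$. Also revealing every $\xi$ outside $e$ and the subtree of $x'$ can only decrease the conditional variance of $\xi_e$. That variance then equals $1/(1+t)$. Hence $r_e\le t/(1+t)$, and
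$$h\,r_e^2\le\frac{ht^2}{1+t}=c_{x'}-\frac{c_{x'}}{1+c_{x'}/h}.$$
Summed over all edges, the right side telescopes to $\sum_{\text{leaves}}c_\ell-\sum_{\text{roots}}c_x\le N$. ∎

Now fix $u$, and consider a deterministic learner with budget $(T,B)$. Suppose that each initial state it draws is the root of a fresh unconditioned tree. The experiment then involves a forest of $T$ trees. Because of the corridors, the learner sees the rewards of at most $N=\lceil T/h\rceil$ leaves.

Let $\psi_e$ be the projection of $\phi_e$ on $u^\perp$, and put
$$S=\sum_e\xi_e\psi_e,\qquad B'=B+T/k.$$

**Lemma A.4.** *For any output $O$ of the learner,*
$$\mathbb E\big\|\mathbb E[S|O]\big\|^2\le Ck\min\big\{N,\sqrt{NB'/h}\big\}+12hN.$$
*Without resets, for every $p\ge2$, the left side is also at most*
$$\frac{Ck}{h}\Big(B'+p\,(B')^{1-1/p}(Nh)^{1/p}\Big)+12hN.$$

*Proof.* **Step 1: reduction to linear measurements.** Enlarging the conditioning can only increase the left side. We therefore reveal:

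- all the numbers $\langle u,\phi_e\rangle$, at the start;
- $y_\ell$, when the reward of $\ell$ is first seen;
- $\langle\lambda,\psi_e\rangle$ for both outgoing edges, at a forward pass;
- $\psi_e$ for both outgoing edges, at a backward pass.

Split these into scalar measurements. Orthonormalize the directions measured on each $\psi_e$, and discard redundant ones. Let $\mathcal F$ be the final information, which determines $O$.

Let $\Pi_e$ project on the directions measured at $e$, and let $k_e$ be its rank. Then
$$k_e\le k,\qquad\sum_ek_e\le2kB',\qquad\sum_ek_e^2\le2k^2B'.\tag{1}$$

By (F6), $\xi$ and $\psi$ remain conditionally independent and Gaussian throughout. Write
$$\hat\psi_e=\Pi_e\psi_e,\qquad\hat\xi=\mathbb E[\xi|\mathcal F],\qquad Q=I-\operatorname{Cov}(\xi|\mathcal F).$$
Then $\mathbb E[S|\mathcal F]=\sum_e\hat\xi_e\hat\psi_e$. The matrix $Q$ depends only on the set of observed leaves. It satisfies $0\preceq Q\preceq I$, has rank at most $N$, and has diagonal $(r_e)$.

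**Step 2: martingale decomposition.** Follow $\sum_e\hat\xi_e\hat\psi_e$ through the measurements, starting from zero.

A measurement of $\psi_e$ contributes a conditional variance equal to the current value of $\hat\xi_e^2$. A leaf measurement increases $Q$ by a predictable matrix $\Delta Q\succeq0$, which is the conditional covariance of the change in $\hat\xi$. It therefore contributes the current value of $\sum_{e,e'}\Delta Q_{ee'}\langle\hat\psi_e,\hat\psi_{e'}\rangle$.

Both contributions are convex functions of martingales. By conditional Jensen, we may replace current values by final values. Thus
$$\mathbb E\|\mathbb E[S|\mathcal F]\|^2\le\mathbb E\sum_ek_e\hat\xi_e^2+\mathbb E\,\Gamma(Q),\qquad\Gamma(Q)=\sum_{e,e'}Q_{ee'}\langle\hat\psi_e,\hat\psi_{e'}\rangle.\tag{2}$$

**Step 3: the second term.** Stack the $\hat\psi_e$ into a vector $\hat\psi$, and the $\Pi_e$ into a block-diagonal projection $\Pi$. Each measurement of $\psi$ is conditionally standard normal. Hence, for every fixed vector $x$,
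$$\mathbb E\exp\big(\langle x,\hat\psi\rangle-\tfrac12\|\Pi x\|^2\big)=1.$$

Fix a deterministic $0\preceq Q_0\preceq I$ and integrate over $x\sim\mathcal N(0,Q_0\otimes I)$. With $P=\Pi(Q_0\otimes I)\Pi$, this gives
$$\mathbb E\Big[\det(I+P)^{-1/2}\exp\big(\tfrac12\hat\psi^\top P(I+P)^{-1}\hat\psi\big)\Big]=1.$$
We have $P\preceq I$, $\Pi\hat\psi=\hat\psi$, and $\log\det(I+P)\le\operatorname{tr}P=\sum_e(Q_0)_{ee}k_e$. Therefore
$$\mathbb E\exp\Big(\tfrac14\Gamma(Q_0)-\tfrac12\sum_e(Q_0)_{ee}k_e\Big)\le1.$$

The forest has at most $Nh2^h$ leaves. So $Q$ takes at most $(eh2^h)^N\le e^{3hN}$ values. Summing the last display over these values and applying Jensen's inequality gives
$$\mathbb E\,\Gamma(Q)\le2\,\mathbb E\sum_er_ek_e+12hN.\tag{3}$$
Since $\operatorname{tr}Q\le N$, we have $\sum_er_ek_e\le kN$. By (1) and Lemma A.3, also $\sum_er_ek_e\le k\sqrt{2NB'/h}$.

**Step 4: the first term.** It is at most $k\,\mathbb E\|\hat\xi\|^2=k\,\mathbb E\operatorname{tr}Q\le kN$.

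For the other bound, the martingale leading to $\hat\xi_e$ has conditionally Gaussian increments whose variances sum to $r_e$. Expand its fourth power, and use that its square is a submartingale. This gives
$$\mathbb E\hat\xi_e^4\le6\,\mathbb E[\hat\xi_e^2r_e]+3\,\mathbb Er_e^2.$$
By Cauchy–Schwarz, $\mathbb E\hat\xi_e^4\le49\,\mathbb Er_e^2$. Then (1) and Lemma A.3 give
$$\mathbb E\sum_ek_e\hat\xi_e^2\le\Big(\mathbb E\sum_ek_e^2\Big)^{1/2}\Big(\mathbb E\sum_e\hat\xi_e^4\Big)^{1/2}\le7k\sqrt{2NB'/h}.$$
Together with (2) and (3), this proves the first claim.

**Step 5: no resets.** Each tree now has at most one observed leaf $\ell$, and $y_\ell\sim\mathcal N(0,2)$ given the past. On the path to $\ell$, we have $r_e=1/(2h)$ and $\hat\xi_e=y_\ell/(2\sqrt h)$. Both vanish elsewhere.

Thus $\sum_er_ek_e\le kB'/h$ and $\mathbb E\sum_e|\hat\xi_e|^{2p}\le Nh(Cp/h)^p$. Hölder's inequality and (1) give
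$$\mathbb E\sum_ek_e\hat\xi_e^2\le k(2B')^{1-1/p}(Nh)^{1/p}\,Cp/h.$$
Substituting into (2) and (3) proves the second claim. ∎

In the *search game*, $u$ is uniform on the unit sphere. A learner interacts with a block and lists at most $e^{k/10}$ points. It wins if one of them is within $1/2$ of $u$.

**Proposition A.5.** *For every $C_2$ there are $c,C>0$ such that the following holds. Let $k\ge Ch^2$, let $T\le C_2kh^2$, and let $M$ be sufficiently large. A learner with budget $(T,B)$ that wins with probability at least $1/2$ satisfies*
$$T\ge ckh,\qquad TB\ge ck^2h^2.$$
*Without resets, it also satisfies $B\ge ckh/\log(3h)$.*

*Proof.* Except with probability $T^2/M+Te^{-k/3}$, the trees drawn can be coupled with fresh unconditioned trees. We may therefore work in the setting of Lemma A.4, with winning probability at least $1/3$. Fixing the best random seed makes the learner deterministic.

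Discard listed points of norm above $2$, and round the others to a fixed finite $1/4$-net of that ball. The output $O$ now takes finitely many values, and a winning list has a point within $3/4$ of $u$. By (F5), a fixed list has this property with probability at most $e^{-k/10}$. Fact (F4) gives $I(u;O)\ge ck$.

Let $p_o(u)=\mathbb P_u(O=o)$. The output is a function of $(\phi,\chi,\zeta)$. The density of these variables depends on $u$ only through
$$\exp\Big(-\tfrac12\sum_e(\chi_e-\rho\langle u,\phi_e\rangle)^2\Big).$$
The spherical gradient of $p_o$ is therefore $\rho\,\mathbb E_u[S\,\mathbb 1\{O=o\}]$. Each $p_o$ is smooth, and is either positive or identically zero. Apply (F3) to the positive ones and sum over $o$:
$$I(u;O)\le\frac{\rho^2}{2(k-2)}\sup_u\mathbb E_u\big\|\mathbb E_u[S|O]\big\|^2.$$

Each applicable bound in Lemma A.4 must thus be at least $ck^2$. The term $12hN=O(kh^2)$ is less than half of this when $k\ge Ch^2$. Hence $N\ge ck$ and $NB'\ge ck^2h$.

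In particular $N\le2T/h$, so $T\ge ckh$ and $T(B+T/k)\ge ck^2h^2$. The term $T^2/k\le C_2^2kh^4$ is again less than half of the right side. This proves $TB\ge ck^2h^2$.

It follows that $B\ge ck$, and so $B'\le CB$ and $Nh/B'\le Ch^2$. Without resets, take $p=2\log(3h)$ in Lemma A.4. This gives $ck^2\le CkBp/h$, which is the last claim. ∎

### A.4 Proof of Theorem 4.1

Set $h=\lfloor H/3\rfloor$ and $k=\lfloor c_1n\rfloor$, for a small universal $c_1$. The hypothesis on $n$ lets us assume that $k/h^2$ exceeds any given universal constant. All instances are padded to horizon $H$ with single-action steps of zero reward.

If $B>e^{cn}$, all three claims hold trivially. We may therefore assume $T+B+1\le e^{k/10}$.

We describe the instances in a rescaled parameter $\vartheta=c_0G\sqrt h\,\theta$. In this parameter, their scores will have norm at most $C/\sqrt h$ and be $(C/h)$-Lipschitz. Assumption 2.1 then holds for a small universal $c_0$. We choose $c_1$ so small that accuracy $\epsilon$ for $\nabla_\theta J$ implies accuracy $s/10^4$ for $\nabla_\vartheta J$.

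**Estimation.** Use one block, with $\vartheta=\lambda$ and $M$ large. With probability at least $0.99$, Lemma A.2 gives $\|\nabla V(0)/s-u\|\le1/100$. A successful estimate, suitably rescaled, then wins the search game. Proposition A.5 gives all three claims.

**Optimization.** We combine $K=\Theta(\sqrt k)$ blocks. A scalar parameter determines which block the trajectories enter. A smooth potential makes this parameter point to the first unsolved block, and hidden keys force the blocks to be solved in order.

**Step 1: the potential.** Set $A_0=e^{40}$, $s'=s/99$, and $K=\lfloor1/(80A_0s')\rfloor$. The parameter is
$$\vartheta=(y,x_1,\dots,x_K),\qquad y\in\mathbb R,\qquad x_j=(\mu_j,\lambda_j)\in\mathbb R^k\times\mathbb R^k.$$
Draw independent uniform unit vectors $v_j,u_j$. Put $t_j=(v_j,u_j)$ and $D_j=\|x_j-t_j\|$.

Fix a smooth nonincreasing function $b$ with $b=1$ on $[0,1/4]$ and $b=0$ on $[1/2,\infty)$. Let
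$$\beta_j=b(D_j),\qquad\alpha_j=b(2D_j),\qquad\beta_0=1,\qquad\beta_{K+1}=0.$$
Note that $\alpha_j>0$ implies $\beta_j=1$.

Define $\operatorname{hub}$ by $\operatorname{hub}(0)=0$ and $\operatorname{hub}'(t)=\max\{-1,\min\{t,1\}\}$. Put
$$S_j(y)=1+\operatorname{hub}(y-j)-\operatorname{hub}(y-j-1)\in[0,2].$$
The potential is
$$\begin{aligned}f(\vartheta)={}&A_0\sum_{j=1}^K\Big[(\beta_j+\beta_{j+1})e^{-D_j^2}+\beta_{j-1}e^{-\|\mu_j-v_j\|^2}+\alpha_jS_j(y)\Big]\\&-A_0\operatorname{hub}(y-1)-\tfrac12\sum_{j=1}^K\|x_j\|^2.\end{aligned}$$

We have $s'f\le5A_0Ks'\le1/16$ and $s'f(0)\ge-1/160$. The gradient of $f$ is $C$-Lipschitz. Indeed, where it exists, the Hessian has bounded blocks and is block tridiagonal in the $x_j$. At each point, $y$ is coupled to at most three of the $x_j$, and $\partial_y^2f$ is bounded.

**Step 2: the MDP.** Fix a smooth nondecreasing $q:\mathbb R\to[1/4,3/4]$. We require $q(t)=1/2+t$ for $|t|\le1/8$, and $q'(t)=0$ for $|t|\ge1$.

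With probability $0.99$, the episode starts in a *control state* with two actions. The policy chooses the first with probability $q(s'f(\vartheta))$. That action pays $1$, the other pays $0$, and no further reward is given.

Otherwise, the episode starts with $h$ *routing steps*. At each one, the action is $100y/\sqrt h$ plus standard logistic noise, and the state records the running sum. Let $\bar y$ be the final sum divided by $100\sqrt h$, and let $j$ be the nearest element of $\{1,\dots,K\}$. The agent then enters block $j$. This block is drawn independently with direction $u_j$, and its policy uses $\lambda_j$.

Let $w_j(y)$ be the probability of entering block $j$. The variable $\bar y$ has mean $y$ and variance $\pi^2/30000$. Each routing score has absolute value at most $100/\sqrt h$. Chebyshev's inequality and the likelihood-ratio formula give
$$w_j(y)\ge0.99\ \text{ if }|y-j|\le\tfrac14,\qquad\sum_j|w_j'(y)|\le100.\tag{4}$$

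The required score bounds hold in the blocks and in the routing steps. At the control state, the score vanishes where $s'f\le-1$. Elsewhere, smoothness and the upper bound on $f$ give
$$\|s'\nabla f\|^2\le Cs'\big(\tfrac1{16}-s'f\big)\le Cs'.$$
So that score has norm at most $C\sqrt{s'}$ and is $Cs'$-Lipschitz. This suffices, because $s'\le1/\sqrt k\le1/h$.

Take $M$ so large that, with probability at least $0.99$, all $K$ blocks satisfy Lemma A.2 with $r_0=1/\sqrt{s'}$. Call this event $\mathcal E$, and write $V_j,g_j$ for the functions of block $j$.

**Step 3: on $\mathcal E$, every valid output has $D_K<1/2$.** The objective is
$$J=0.99\,q(s'f)+0.01\sum_jw_j(y)V_j(\lambda_j).$$
If $J(\vartheta)\ge J(0)-1/100$, then $q(s'f(\vartheta))\ge q(s'f(0))-0.021$. Hence $|s'f(\vartheta)|\le1/16$, and $\|\lambda_j\|\le r_0$ for every $j$. Near such a point,
$$J=\frac12+\frac{s}{100}F,\qquad F=f+\sum_jw_j(y)g_j(\lambda_j).$$
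A valid output therefore has $\|\nabla F\|\le1/100$.

All the $\alpha_j$ and $\beta_j$ have nonnegative coefficients in $f$, and they are nonincreasing in $D_j$. Taking the inner product of $\nabla_{x_j}F$ with $t_j-x_j$ thus gives
$$\begin{aligned}\frac{D_j}{100}\ge{}&2A_0(\beta_j+\beta_{j+1})e^{-D_j^2}D_j^2+2A_0\beta_{j-1}e^{-\|\mu_j-v_j\|^2}\|\mu_j-v_j\|^2\\&+D_j^2-\|\mu_j-v_j\|-\|u_j-w_j\nabla g_j\|\,\|\lambda_j-u_j\|.\end{aligned}\tag{5}$$
The two subtracted terms sum to at most $\sqrt{17}\,D_j$. Hence $D_j\le5$, $\|\lambda_j\|\le6$, and $|g_j(\lambda_j)|\le19$ for all $j$.

If $\beta_j=1$ or $\beta_{j+1}=1$, then (5) gives $2e^{15}D_j^2\le5D_j$. So $D_j\le1/8$ and $\alpha_j=\beta_j=1$. Consequently, the set $\{1\le j\le K:\beta_j=1\}$ is a prefix $\{1,\dots,i\}$, possibly with $i=0$. We have $\alpha_j=1$ on this prefix and $\alpha_j=0$ outside it.

The terms involving $y$ now telescope:
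$$\partial_yF=-A_0\operatorname{hub}'(y-i-1)+\sum_jw_j'(y)g_j(\lambda_j).$$
By (4), the last sum has absolute value at most $1900$. Hence $|y-i-1|\le1/4$.

Suppose that $i<K$, and let $j=i+1$. By (4) and Lemma A.2, $\|u_j-w_j\nabla g_j\|\le0.02$. Since $\beta_{j-1}=1$ and $2e^{15}t^2-t\ge-e^{-15}/8$ for all $t$, inequality (5) gives
$$D_j^2-0.03D_j\le e^{-15}/8.$$
Thus $D_j<1/4$ and $\beta_j=1$, a contradiction. So $i=K$.

**Step 4: the targets are found in order.** Consider the parameters queried at the control state, followed by the output. Say that such a point *touches* $j$ if $D_j<1/2$.

Obtain $f^{(j)}$ from $f$ by setting $\alpha_i=\beta_i=0$ for all $i\ge j$. This function depends on neither $u_j$ nor $v_{j+1}$. It has the same value and gradient as $f$ at every point that touches no index $\ge j$.

For $j\ge2$, a *skip at $j$* occurs if the first point touching an index $\ge j-1$ touches $j$. Run the learner with $f^{(j-1)}$ in place of $f$. This run is independent of $v_j$, and it agrees with the true run until that first point is submitted. By (F5), a skip at $j$ has probability at most $e^{k/10}e^{-7k/32}$. So, with probability at least $0.99$, there is no skip at any index.

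Suppose that there is no skip and that the output touches $K$. Then, for every $j$, the first point touching an index $\ge j$ touches $j$ itself. Indeed, if it touched some $j'>j$, there would be a skip at $j'$.

**Step 5: direct sum.** For each $j$, we build a player of the search game on block $j$. It draws all the other blocks and hidden vectors itself, and simulates the learner with $f^{(j)}$ in place of $f$.

The player stops before exceeding $10T/K$ sampling operations or $10B/K$ backward passes in block $j$. Entering the block counts as drawing its initial state. The player lists the $\lambda_j$-components of all points from Step 4 seen so far. If the learner has no resets, neither does the player.

With probability at least $2/3-0.02$, the true run succeeds, $\mathcal E$ holds, and there is no skip. In the true run, at most $K/5$ blocks exceed one of their two allowances. By Steps 3 and 4, the player of every other block wins on this event.

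Some player therefore wins with probability at least $\frac45(\frac23-0.02)>\frac12$. Its sampling budget satisfies $10T/K\le C_2kh^2$ for a universal $C_2$. Proposition A.5 gives
$$T\ge cKkh,\qquad TB\ge cK^2k^2h^2.$$
Without resets, it also gives $B\ge cKkh/\log(3h)$. Since $Kk=\Theta(n^{3/2})$ and $h=\Theta(H)$, the theorem follows. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 3.2 with the stated window. The lower bound is immediate if $T\ge\nu H\sqrt\kappa$. Otherwise $T\le\nu H^2$, and Theorem 4.1(1) gives $\kappa B\ge c\,\nu H\sqrt\kappa$. ∎

### A.5 Technical Lemmas and Theorems used in the Analysis

**(F1)** (Pinelis, 1994, Theorem 3.5). Let $Z$ be a sum of at most $W$ martingale differences in a Hilbert space, each of norm at most $G$. Then $\mathbb P(\|Z\|\ge t)\le2e^{-t^2/(2WG^2)}$.

**(F2)** (Burkholder's inequality). Real martingale differences $d_t$ satisfy $\|\sum_td_t\|_4^2\le C\sum_t\|d_t\|_4^2$.

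**(F3)** (Bakry and Émery, 1985). Let $u$ be uniform on the unit sphere of $\mathbb R^k$, with $k\ge3$, and let $p$ be smooth and positive. With $\nabla$ the spherical gradient,
$$\mathbb E\Big[p\log\frac{p}{\mathbb Ep}\Big]\le\frac1{2(k-2)}\,\mathbb E\frac{\|\nabla p\|^2}{p}.$$

**(F4)** (Fano's inequality). Suppose that an event about $(u,O)$ has probability at most $q_0<1$ under the product of the marginals. Then its probability under the joint law is at most $(I(u;O)+\log2)/\log(1/q_0)$, where $I$ is mutual information.

**(F5)** (Concentration). For $\phi\sim\mathcal N(0,I_k)$, we have $\mathbb P(\|\phi\|>2\sqrt k)\le e^{-k/2}$. For a uniform unit vector $u$, a fixed unit vector $w$, and $t\ge0$, we have $\mathbb P(\langle u,w\rangle\ge t)\le e^{-kt^2/2}$. In particular, $\mathbb P(\|u-x\|\le3/4)\le e^{-7k/32}$ for every fixed $x$.

**(F6)** (Adaptive Gaussian measurements). Suppose that finitely many linear functionals of a Gaussian vector are observed, each chosen from the preceding observations. The conditional law of the vector is then given by the usual Gaussian conditioning formulas for the functionals actually chosen.
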